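# Repeated Measurements in Active Surface Interpolation: Corners and Exponentially Small Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

In active interpolation, noisy sample points are placed so as to minimize the integrated variance of a regularized reconstruction. For a curve it can be best to measure the same point several times. This paper asks whether the same holds for a surface with the thin-plate smoothness term. It is shown that a sample point is never repeated in the interior of the region or on a smooth part of its boundary (points of exactly known height aside), whereas corners can be repeated.

It is then determined what takes the place of a repetition. Suppose that $k$ very noisy samples are added to existing data, and that the best site for one such sample is unique, interior, nondegenerate and not yet sampled. Then the $k$ optimal points form a cluster whose size is exponentially small in the noise variance, with an explicit rate. For $k\ge3$ its shape tends to a regular $k$-gon if the problem has a rotational symmetry of order at least three. For a circular hole in a known surface and sufficiently large noise, the optimal points are exactly the vertices of a regular $k$-gon.

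## 1 Introduction

Given heights $z_i$ measured at points $x_i$ of a planar region $\Omega$, regularization returns the surface that minimizes

$$M(f)=\sum_{i}\frac{[f(x_i)-z_i]^2}{\sigma_i^2}+\lambda S(f),\qquad S(f)=\int_\Omega (f_{uu}^2+2f_{uv}^2+f_{vv}^2)\,du\,dv .$$

Keren and Werman [9] treat $e^{-M(f)}$ as a probability density and obtain a variance $V_x$ at every point. It depends on where the samples are taken but not on their values, so one can look in advance for the sample points that minimize the *total variance* $\Phi=\int_\Omega V_x\,dx$. They call this *active interpolation*, and solve several small cases numerically. One entry of their tables is unlike the others: for four samples on the unit interval and $\lambda=1$, the best points are $0,0,1,1$. Their two-dimensional entries contain no repetition.

Two questions arise from this entry:

1) Is it ever best to measure a *surface* twice at the same point?

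2) Very unreliable measurements hardly compete with each other, so all of them are drawn to the single most informative site. If they may not coincide there, how are they arranged?

The first question is settled for piecewise smooth regions: among points of unknown height, only corners can be repeated. This holds for every $\lambda$, every number of samples and all noise levels. On the square, $4n$ equally reliable samples do go to the corners, $n$ to each, when $\lambda$ is large.

The second question is answered when the most informative site is unique, interior, nondegenerate and not yet sampled. As $\sigma\to\infty$, the $k$ points form a cluster of size $\exp(-4\pi\kappa\lambda\sigma^2/k+O(1))$, where $\kappa$ is a curvature computed from the earlier data. The cluster is asymptotically collinear if the site has a preferred direction. It is asymptotically a regular polygon if the problem has a rotational symmetry of order at least three. For a hole of radius 1 in a known surface, $k\ge3$ and large $\lambda\sigma^2$, it is exactly a regular $k$-gon, of radius

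$$\big(c_k+o(1)\big)\exp\Big(-\frac{108\pi}{7}\,\frac{\lambda\sigma^2}{k}\Big),$$

with $c_k$ explicit. In the corresponding one-dimensional problem the $k$ points coincide.

The total variance is the integrated mean squared error criterion of [10]. The work closest to the first question is that of Binois et al. [3]. They give an inequality for deciding whether the next sample should repeat an old one, and remark that with constant noise this happens mostly at the edges of the region. Crary [5] reports optimal designs with "twin points" for noise-free data and a Gaussian covariance.

The principle that a sufficiently singular repulsion prevents concentration is known for interaction energies [2]. The cluster shape is governed here by such an energy, with potential $r^2\log r$. This potential is a limit of the power laws for which the uniform measure on a circle is known to be optimal among all measures [6, 7]. The finite version needed below is proved by adapting the interpolation method of Yudin [12] and Cohn and Kumar [4], which concerns points confined to a sphere. What is new in this paper is the description of the optimal thin-plate designs: where repetition is possible, and the size and shape of the clusters that replace it.

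Section 2 fixes the setting, and Section 3 answers the first question. Section 4 minimizes the energy of a cluster, and Section 5 uses this to answer the second question. Two examples are worked out in Section 6.

## 2 The Total Variance

Let $\Omega$ be a bounded Lipschitz domain. The Sobolev space $H^2(\Omega)$ embeds in $C^{0,\alpha}(\bar\Omega)$ for every $\alpha<1$, and compactly in $L^2(\Omega)$ [1]. The height may be known exactly on a closed set $Z\subset\bar\Omega$; in [9], $Z$ is empty. Put $\mathcal H=\{f\in H^2(\Omega): f=0\text{ on }Z\}$.

A *design* is a finite list of points $x_i\in\bar\Omega$ with weights $\omega_i=1/\sigma_i^2>0$. It defines the form

$$\|f\|^2=\sum_i\omega_if(x_i)^2+\lambda S(f).$$

The design and its form are *admissible* if no nonzero affine function vanishes on $Z$ and at all the $x_i$. The form is then equivalent to the squared $H^2$ norm on $\mathcal H$, and it has a reproducing kernel $G$. As in [9, Theorem 3.1], the variance is

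$$V_x=\frac12G(x,x)=\frac12\sup_{f\in\mathcal H}\frac{f(x)^2}{\|f\|^2}. \tag{1}$$

For other designs $\Phi=\infty$. A design is *optimal* if it minimizes $\Phi$ over the positions of the samples being chosen. The following notation is used throughout:

$$K(x,y)=\int_\Omega G(x,z)G(y,z)\,dz,\qquad \varphi(x)=K(x,x).$$

The first lemma is the usual conditioning formula. Negative weights are allowed, so that samples can also be removed.

**Lemma 1** *Add $\sum_{i=1}^m\omega_if(x_i)^2$, with real $\omega_i\neq0$, to an admissible form. Suppose that the result is admissible, with kernel $G'$ and total variance $\Phi'$. Let $G_X$ and $K_X$ be the matrices $(G(x_i,x_j))$ and $(K(x_i,x_j))$, and let $g(y)=(G(x_i,y))_i$. Then $A=\operatorname{diag}(1/\omega_i)+G_X$ is invertible, and*

$$A^{-1}g(y)=(\omega_iG'(x_i,y))_i,\qquad G'(x,y)=G(x,y)-g(x)^TA^{-1}g(y),$$

$$2(\Phi-\Phi')=\operatorname{tr}(A^{-1}K_X).$$

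**Proof.** If $Ac=0$, then $f=\sum c_jG(\cdot,x_j)$ satisfies $\omega_if(x_i)=-c_i$. It is therefore orthogonal to all of $\mathcal H$ in the new inner product, so $f=0$ and $c=0$. Taking old inner products with an arbitrary function shows that

$$G(\cdot,y)=G'(\cdot,y)+\sum_i\omega_iG'(x_i,y)\,G(\cdot,x_i).$$

Evaluation at the $x_j$ gives the first formula, and the other two follow. ∎

## 3 Repeated Sample Points

### 3.1 Away from the Corners

Call $a\in\bar\Omega\setminus Z$ *regular* if $a\in\Omega$, or if $\partial\Omega$ is a $C^\infty$ curve near $a$.

Fix an admissible form with no sample at a regular point $a$. Let $v$ be a smooth vector field tangent to $\partial\Omega$, with $v(a)\ne0$. Take its support in a small disc about $a$ that misses $Z$ and the sample points. Its flow $T_s$ preserves $\Omega$. Put $a_s=T_sa$, and

$$d_s=G(\cdot,a_s)-G(\cdot,a),\qquad D(s)=\|d_s\|^2,\qquad D_2(s)=\int_\Omega d_s^2 .$$

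**Lemma 2** *For fixed $x,y$, the functions $G(T_sx,T_sy)$ and $K(T_sx,T_sy)$ are smooth in $s$. As $s\to0$,*

$$D(s)\to0,\qquad D(s)/s^2\to\infty,\qquad D_2(s)=o(D(s)).$$

**Proof.** The form $h\mapsto\|h\circ T_s^{-1}\|^2$ on $\mathcal H$ has reproducing kernel $G(T_s\cdot,T_s\cdot)$. Its sample terms do not depend on $s$. After a change of variables, its integral term has coefficients smooth in $s$. Hence $s\mapsto G(T_s\cdot,T_sx)\in\mathcal H$ is smooth. The statement about $K$ follows by substituting $T_sz$ for $z$ in its definition.

The Hölder embedding gives $D(s)\to0$. Let $\chi$ be a cutoff equal to 1 near $a$, with small support. The function

$$f(x)=\chi(x)\,\big((x-a)\cdot v(a)\big)\,\big|\log|x-a|\big|^{1/3}$$

is in $\mathcal H$, since its second derivatives are $O(r^{-1}|\log r|^{-2/3})$ with $r=|x-a|$. Therefore $D(s)/s^2\ge f(a_s)^2/(s^2\|f\|^2)\to\infty$.

If $h\in\mathcal H$ is smooth near $a$, then $(h,d_s)=h(a_s)-h(a)=O(s)=o(\sqrt{D(s)})$. Such functions are dense. So the unit vectors $d_s/\sqrt{D(s)}$ tend to 0 weakly in $\mathcal H$, and hence strongly in $L^2$. ∎

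**Theorem 3.1** *Suppose an admissible design has two or more samples at a regular point. Then $\Phi$ can be strictly decreased by an arbitrarily small displacement of any one of them.*

**Proof.** Let $x_1=\dots=x_m=a$ be these samples, with $m\ge2$, and move $x_1$. Define a base form by deleting them and inserting three non-collinear samples of weight 1 away from $a$. Let $G$ and $K$ belong to the base form. Choose $v$ as above and put $x_1=a_s$.

For small $s$, the total variance $\Phi(s)$ of the displaced design is given by Lemma 1: add $x_1,\dots,x_m$, and add the three auxiliary points with weight $-1$.

By Lemma 2, all entries of $A$ and $K_X$ are smooth in $s$, except those in positions $(1,j)$ and $(j,1)$ with $2\le j\le m$. For these,

$$G(a_s,a)=\tfrac12\big[G(a_s,a_s)+G(a,a)\big]-\tfrac12D(s),$$

and the same identity holds for $K$ with $D_2$ in place of $D$. Expanding the trace in Lemma 1 to first order in $D$ and $D_2$ gives

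$$2\Phi(s)=\psi(s)-D(s)\sum_{j=2}^m(A^{-1}K_XA^{-1})_{1j}+o(D(s)),$$

where $\psi$ is smooth and the matrices are taken at $s=0$. Let $G'$ be the kernel of the original design. By the first formula of Lemma 1, the sum equals

$$c=\omega_1(\omega_2+\dots+\omega_m)\int_\Omega G'(a,z)^2dz .$$

This is positive, since $a\notin Z$. Consequently

$$2[\Phi(s)+\Phi(-s)-2\Phi(0)]=O(s^2)-(c+o(1))\,[D(s)+D(-s)],$$

which is negative for small $s\ne0$. ∎

Only one sample was moved. The theorem therefore applies to local optima, and also when samples are chosen one at a time.

Intuitively, two coincident samples influence the reconstruction in the same way, so it pays to make their heights less correlated. A displacement $s$ does so by an amount $D(s)$, which exceeds any smooth second-order cost. At a corner there is no two-sided displacement, and the argument does not apply.

### 3.2 The Corners of the Square

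In this subsection $\Omega=(-\frac12,\frac12)^2$ and $Z$ is empty. Fix non-collinear points $b_1,b_2,b_3\in\Omega$. Let $\Gamma$ be the kernel of $\|f\|_*^2=\sum f(b_i)^2+S(f)$.

**Lemma 3** *$\Gamma$ is Lipschitz on $\bar\Omega\times\bar\Omega$.*

**Proof.** The function $h=\Gamma(\cdot,y)$ minimizes $I(f)=\|f\|_*^2-2f(y)$, and $I(f)-I(h)=\|f-h\|_*^2$. For $p\in\bar\Omega$ and $0<s\le1$, let $T_sx=p+e^{-s}(x-p)$. All constants below are independent of $x,y,p$.

Since $T_s\Omega\subset\Omega$, we have $S(h\circ T_s)\le S(h)$. The point values of $h$ change by $O(s^{4/5})$ under $T_s$. Hence $\|h\circ T_s-h\|_*=O(s^{2/5})$. Applying the Hölder embedding to this difference gives

$$h(T_{2s}x)-2h(T_sx)+h(x)=O(s^{6/5}).$$

Thus $m(s)=[h(T_sx)-h(x)]/s$ satisfies $m(2s)-m(s)=O(s^{1/5})$. Summing over dyadic scales shows that $m$ is bounded.

Every short horizontal or vertical segment in $\bar\Omega$ has the form $[x,T_sx]$ with $|x-p|\ge\frac12$. So $h$ is Lipschitz, uniformly in $y$. The symmetry of $\Gamma$ completes the proof. ∎

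**Theorem 3.2** *Let $l=4n$ samples with $\sigma_i=1$ be chosen in the square, with no earlier data. For all $\lambda\ge\lambda_0(n)$, the only optimal design has $n$ samples at each corner.*

**Proof.** Let $X^*$ be this design. Let $\Phi_\infty$ be the total variance obtained by restricting (1) to affine functions. Then $\Phi\ge\Phi_\infty$.

Write $x_i=(u_i,v_i)$ and $B=\sum(1,u_i,v_i)^T(1,u_i,v_i)$. Since $(B^{-1})_{jj}\ge1/B_{jj}$,

$$2\Phi_\infty=\operatorname{tr}\big(B^{-1}\operatorname{diag}(1,\tfrac1{12},\tfrac1{12})\big)\ge\frac1l+\frac1{12\sum u_i^2}+\frac1{12\sum v_i^2}\ge\frac5{3l}.$$

Equality requires that all samples be at corners and that $B$ be diagonal. This singles out $X^*$, up to order. The same inequality gives $\Phi_\infty(X)-\Phi_\infty(X^*)\ge c|X-X^*|$ near $X^*$, with $c>0$.

Now apply Lemma 1 to the form $\lambda\|\cdot\|_*^2$, adding the samples, and adding the $b_i$ with weight $-\lambda$. The functions $p_j=\Gamma(\cdot,b_j)$ are affine, with $p_j(b_i)=\delta_{ij}$. With $P=(p_j(x_i))$, $p(x)=(p_j(x))_j$ and $g(x)=(\Gamma(x_i,x))_i$, the result is

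$$2V_x=\frac{\Gamma(x,x)}\lambda-\begin{pmatrix}g(x)/\lambda\\p(x)\end{pmatrix}^{T}\begin{pmatrix}I+\Gamma_X/\lambda&P\\P^T&0\end{pmatrix}^{-1}\begin{pmatrix}g(x)/\lambda\\p(x)\end{pmatrix}.$$

At $1/\lambda=0$ the right side is $p^T(P^TP)^{-1}p$, whose integral is $2\Phi_\infty$. By Lemma 3, near $X^*$ both $\Phi-\Phi_\infty$ and its Lipschitz constant are $O(1/\lambda)$.

An optimal $X$ satisfies $\Phi_\infty(X)\le\Phi(X^*)=\Phi_\infty(X^*)+O(1/\lambda)$. So it tends to $X^*$, up to order. Then

$$0\ge\Phi(X)-\Phi(X^*)\ge(c-O(1/\lambda))\,|X-X^*|,$$

which forces $X=X^*$ for large $\lambda$. ∎

## 4 The Energy of a Cluster

Identify the plane with $\mathbb C$, and put $w(t)=t\log t$, with $w(0)=0$. Call $z=(z_1,\dots,z_k)$ *normalized* if $\sum z_i=0$ and $\sum|z_i|^2=k$. Define

$$E(z)=\frac1{k^2}\sum_{i,j}w(|z_i-z_j|^2),\qquad E_k=\frac1k\sum_{j=1}^{k-1}w\Big(4\sin^2\frac{\pi j}k\Big).$$

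Thus $E_k$ is the value of $E$ at the regular $k$-gon inscribed in the unit circle. In this section $k\ge3$.

Let $\tau_1\le\dots\le\tau_{k-1}<2$ be the numbers $2\cos(2\pi j/k)$, $1\le j<k$, listed with multiplicity. Put $\Pi_n(\theta)=\prod_{i\le n}(2\cos\theta-\tau_i)$. In particular,

$$\Pi_{k-1}(\theta)=\frac{\sin^2(k\theta/2)}{\sin^2(\theta/2)}\ge0 .$$

An even function $h$ is *positive definite* if $\sum\zeta_i\bar\zeta_jh(y_i-y_j)\ge0$ for all real $y_i$ and complex $\zeta_i$. It is *conditionally* positive definite if this holds whenever $\sum\zeta_i=0$. Three positivity facts are needed. The second is a case of the positivity of partial products used in [4].

**Lemma 4**

*(i) For $-2\le\tau<2$ and $p>0$, the function $(2\cosh y-\tau)^{-p}$ is positive definite, and $-\log(2\cosh y-\tau)$ is conditionally positive definite.*

*(ii) For $n\le k-2$, $\Pi_n$ is a cosine polynomial with nonnegative coefficients.*

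*(iii) Let $W(A,B)=(A+B)\log\max(A,B)+2\min(A,B)$. If $A_1,\dots,A_k>0$ have mean 1, then $\sum_{i,j}W(A_i,A_j)\ge2k^2$.*

**Proof.** (i) Write $\tau=2\cos\alpha$. The product formula for the sine gives

$$2\cosh y-\tau=(2-\tau)\prod_{n\in\mathbb Z}\Big(1+\frac{y^2}{(\alpha+2\pi n)^2}\Big).$$

Each $(1+y^2/b^2)^{-p}$ is a mixture of Gaussians. Products and limits of positive definite functions are positive definite, which proves the first claim. The second follows from $-\log t=\lim_{p\to0}(t^{-p}-1)/p$.

(ii) For $n\le k-1$, the $q$-binomial theorem gives

$$S_n(\theta):=\prod_{j=0}^{n-1}2\cos\Big(\frac\theta2+\frac{(2j-n+1)\pi}{2k}\Big)=\sum_{m=0}^n e^{\mathrm i(m-n/2)\theta}\prod_{j=1}^m\frac{\sin((n-m+j)\pi/k)}{\sin(j\pi/k)} .$$

All the coefficients are positive. When $n\equiv k-1\pmod 2$, the zeros of $S_n$ in $[0,2\pi)$ are the $n$ multiples of $2\pi/k$ nearest to $\pi$. Hence $\Pi_n=S_n^2$ for such $n$, and $\Pi_n=S_{n-1}S_{n+1}$ for the other $n\ge1$.

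(iii) For $0<A,B\le T$, direct integration gives

$$\int_0^T\frac{(s-A)_+(s-B)_+}{s^2}\,ds=W(A,B)+T-(A+B)(1+\log T)-\frac{AB}T .$$

Sum over all pairs. It follows that $\sum W(A_i,A_j)$ differs from $\int_0^T\big[\sum_i(s-A_i)_+\big]^2s^{-2}ds$ by a quantity depending only on $T$, $k$ and $\sum A_i$. By Jensen's inequality the integral is smallest when all $A_i=1$. Finally, $W(1,1)=2$. ∎

**Lemma 5** *Every normalized $z$ satisfies $E(z)\ge E_k$, with equality only for regular $k$-gons. Near these, $E(z)-E_k$ is at least a positive constant times the squared distance from $z$ to the set of normalized regular $k$-gons.*

**Proof.** Assume first that $z_i=r_ie^{\mathrm i\theta_i}\ne0$ for all $i$. Put $y_{ij}=\log(r_i/r_j)$, $\theta_{ij}=\theta_i-\theta_j$ and $g_y(\tau)=w(2\cosh y-\tau)$. Then

$$w(|z_i-z_j|^2)=|z_i-z_j|^2\log(r_ir_j)+r_ir_j\,g_{y_{ij}}(2\cos\theta_{ij}). \tag{2}$$

The derivatives of $g_y$ are

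$$g_y'=-\log(2\cosh y-\tau)-1,\qquad g_y^{(n)}=(n-2)!\,(2\cosh y-\tau)^{1-n}\quad(n\ge2).$$

Newton's interpolation formula at the nodes $\tau_1,\dots,\tau_{k-1}$ reads

$$g_y(2\cos\theta)=\sum_{n=0}^{k-2}c_n(y)\Pi_n(\theta)+u(y,\theta).$$

In terms of divided differences, $c_n(y)=g_y[\tau_1,\dots,\tau_{n+1}]$ and $u(y,\theta)=g_y[\tau_1,\dots,\tau_{k-1},2\cos\theta]\,\Pi_{k-1}(\theta)$. The value $u(0,0)$ is defined by continuity.

A divided difference of order $n$ is an average of $g_y^{(n)}/n!$ over the convex hull of its nodes, with a weight independent of $y$. This has two consequences.

- Since $k-1\ge2$, the remainder $u$ is nonnegative and nonincreasing in $|y|$. For bounded $y$ it satisfies $u\ge c\,\Pi_{k-1}$ with $c>0$.
- By Lemma 4(i), $c_n$ is positive definite for $n\ge2$, and $c_1$ is conditionally positive definite.

Write $\sum c_n(y)\Pi_n(\theta)=\sum_{m=0}^{k-2}h_m(y)\cos m\theta$. By Lemma 4(ii), $h_m$ is positive definite for $m\ge2$, and $h_1$ is conditionally positive definite. Take $\zeta_i=r_ie^{\mathrm im\theta_i}$, noting that $\sum\zeta_i=0$ when $m=1$. This gives

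$$\sum_{i,j}r_ir_jh_m(y_{ij})\cos m\theta_{ij}\ge0\qquad(1\le m\le k-2). \tag{3}$$

Also $\sum_{i,j}\operatorname{Re}(z_i\bar z_j)\log(r_ir_j)=0$, because $\sum z_i=0$.

It remains to treat the terms independent of the angles. The mean of $w(|r-r'e^{\mathrm i\theta}|^2)$ over $\theta$ is $W(r^2,r'^2)$, as the Fourier series of the logarithm shows. Let $\bar u(y)$ be the mean of $u(y,\cdot)$. Averaging (2) over the angle gives

$$(r_i^2+r_j^2)\log(r_ir_j)+r_ir_jh_0(y_{ij})=W(r_i^2,r_j^2)-r_ir_j\bar u(y_{ij}).$$

Now sum (2) over all $i,j$, and use (3), Lemma 4(iii) and $\bar u(y)\le\bar u(0)$:

$$k^2E(z)\ge2k^2-\bar u(0)\Big(\sum r_i\Big)^2+k\,u(0,0)+\sum_{i\ne j}r_ir_j\,u(y_{ij},\theta_{ij}).$$

For the regular $k$-gon every step is an equality and the last sum vanishes. Moreover $k^2-(\sum r_i)^2\ge k(k-\sum r_i)=\frac k2\sum(r_i-1)^2$. Therefore

$$k^2\big(E(z)-E_k\big)\ge\frac k2\,\bar u(0)\sum_i(r_i-1)^2+\sum_{i\ne j}r_ir_j\,u(y_{ij},\theta_{ij}), \tag{4}$$

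where $\bar u(0)>0$. By continuity, (4) without its last sum also holds when some $z_i=0$.

So $E(z)\ge E_k$ always. Equality forces $r_i=1$ for all $i$ and $\Pi_{k-1}(\theta_{ij})=0$ for $i\neq j$, which describes a regular $k$-gon. The quadratic growth follows from (4) and $\Pi_{k-1}(\theta)\ge\sin^2(k\theta/2)$. ∎

## 5 Unreliable Measurements

### 5.1 The 2-D Case

Fix $\lambda$ and admissible earlier data, consisting of $Z$ and finitely many old samples. Let $G$, $K$ and $\varphi$ belong to these data. Now $k\ge2$ new samples, each of weight $\varepsilon=1/\sigma^2$, are to be chosen. By Lemma 1, the optimal $X=(x_1,\dots,x_k)$ are the maximizers of

$$\Psi_\varepsilon(X)=\operatorname{tr}\big((I+\varepsilon G_X)^{-1}K_X\big).$$

As $\varepsilon\to0$ this tends uniformly to $\sum\varphi(x_i)$. Thus $\varphi(x)$ measures the worth of one very noisy sample at $x$. Put $\gamma=1/(16\pi\lambda)$.

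**Lemma 6** *Let $a\in\Omega\setminus Z$ not be an old sample point. Near $(a,a)$, the kernel $K$ is $C^4$, and*

$$G(x,y)=\gamma\,w(|x-y|^2)+R(x,y)$$

*with $R$ smooth.*

**Proof.** The function $w_x=\gamma w(|\cdot-x|^2)$ satisfies $\lambda\Delta^2w_x=\delta_x$. Let $\chi$ be a cutoff equal to 1 near $a$, supported in $\Omega$ away from $Z$ and the old samples. For $x$ near $a$, put $R_x=G(\cdot,x)-\chi w_x$.

Integration by parts gives $(f,R_x)=\int fq_x$, where $q_x=\delta_x-\lambda\Delta^2(\chi w_x)$ is smooth in both variables. So $x\mapsto R_x\in\mathcal H$ is smooth. Near the support of $\chi$ we have $\lambda\Delta^2R_x=q_x$. By elliptic regularity, $R_x(y)$ is jointly smooth there.

Now expand $K(x,y)=\int(\chi w_x+R_x)(\chi w_y+R_y)$. The terms containing $R$ are smooth, the mixed ones being convolutions with smooth functions. The remaining term is

$$\gamma^2\int\chi^2(x+z)\,w(|z|^2)\,w(|x-y+z|^2)\,dz .$$

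This is the convolution of a compactly supported $H^2$ function, depending smoothly on $x$, with an $H^2_{\rm loc}$ function. It is therefore $C^4$. ∎

For a choice $X$ of new points, let $\bar x$ be their centroid and let $\rho^2=\frac1k\sum|x_i-\bar x|^2$. The *shape* of $X$ is the normalized configuration $(x_i-\bar x)/\rho$.

**Theorem 5.1** *Suppose that $\varphi$ attains its maximum over $\bar\Omega$ at a single point $a\in\Omega\setminus Z$, which is not an old sample point. Suppose also that the matrix $-D^2\varphi(a)/(2\varphi(a))$ is positive definite, and let $\kappa$ be its least eigenvalue. Then, as $\sigma\to\infty$, the optimal new points tend to $a$, and*

$$\log\rho=-\frac{4\pi\kappa\lambda\sigma^2}k+O(1).$$

*Furthermore:*

*(a) If $\kappa$ is a simple eigenvalue, every limit of the shapes lies on its eigenline, and minimizes $E$ among normalized collinear configurations.*

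*(b) If $k\ge3$, and $\Omega$ and the earlier data are invariant under a rotation about $a$ of order at least 3, every limit of the shapes is a regular $k$-gon.*

*(c) If $k\ge3$, and $\Omega$ and the earlier data are invariant under all rotations about $a$, then for all sufficiently large $\sigma$ every optimal choice is exactly a regular $k$-gon centered at $a$.*

**Proof.** The optimal points tend to $a$, because $\Psi_\varepsilon\to\sum\varphi(x_i)$ uniformly. So Lemma 6 applies to them.

*Step 1: Expansion.* Put $P_\varepsilon(X)=\operatorname{tr}((I+\varepsilon R_X)^{-1}K_X)$. The resolvent identity gives

$$\Psi_\varepsilon=P_\varepsilon-\varepsilon\gamma\sum_{i,j}w(|x_i-x_j|^2)N_{ij},\qquad N=(I+\varepsilon G_X)^{-1}K_X(I+\varepsilon R_X)^{-1}. \tag{5}$$

The function $P_\varepsilon(X)$ is $C^4$ in $(\varepsilon,X)$ and symmetric in the $x_i$, and $P_0=\sum\varphi(x_i)$. By the implicit function theorem it has a unique critical point near $(a,\dots,a)$. By symmetry this point is $(a_\varepsilon,\dots,a_\varepsilon)$, and $a_\varepsilon=a+O(\varepsilon)$. Let $P_\varepsilon^*$ be the critical value.

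Write $x_i=a_\varepsilon+b+v_i$ with $\sum v_i=0$, and let $\delta=\max|x_i-a_\varepsilon|$. The Hessian at the critical point commutes with permutations, so

$$P_\varepsilon(X)=P_\varepsilon^*-kC_\varepsilon(b)-\sum_iQ_\varepsilon(v_i)+O(\delta^3).$$

Here $C_\varepsilon$ and $Q_\varepsilon$ are quadratic forms on the plane, both equal to $-\frac12D^2\varphi(a)+O(\varepsilon)$.

At the critical point, $G_X=R_X$ and $K_X$ are multiples of the all-ones matrix. Hence

$$N_{ij}=n_\varepsilon+O(\delta),\qquad n_\varepsilon=\frac{\varphi(a_\varepsilon)}{(1+k\varepsilon G(a_\varepsilon,a_\varepsilon))^2}.$$

Put $\eta=\varepsilon\gamma n_\varepsilon$ and $L=P_\varepsilon^*-\Psi_\varepsilon$, so that the optimal $X$ minimize $L$. Uniformly for small $\varepsilon$,

$$L=kC_\varepsilon(b)+\sum_iQ_\varepsilon(v_i)+\eta\sum_{i,j}w(|v_i-v_j|^2)+O(\delta^3|\log\delta|). \tag{6}$$

*Step 2: The scale.* Since $L=0$ when $\delta=0$, an optimal $X$ has $L\le0$. By (6), it then satisfies $\delta^2\le C(\varepsilon+\delta)\delta^2|\log\delta|$. As $\delta\to0$, this gives $\delta\le e^{-c/\varepsilon}$ for some $c>0$. In any such range the error in (6) is $o(\eta\delta^2)$.

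Let $q_\varepsilon$ be the least eigenvalue of $Q_\varepsilon$, and put $Q_\varepsilon'=Q_\varepsilon-q_\varepsilon|\cdot|^2\ge0$. Define

$$\rho_\varepsilon=\exp\Big(-\frac{q_\varepsilon}{4k\eta}\Big). \tag{7}$$

Since $q_\varepsilon/n_\varepsilon=\kappa+O(\varepsilon)$, we have $\log\rho_\varepsilon=-4\pi\kappa\lambda\sigma^2/k+O(1)$.

Substitute $x_i=a_\varepsilon+\rho_\varepsilon\xi_i$ in (6), and use $\sum_{i,j}|v_i-v_j|^2=2k\sum|v_i|^2$. The term containing $\log\rho_\varepsilon$ cancels $q_\varepsilon\sum|v_i|^2$. What is left is

$$\frac L{\eta\rho_\varepsilon^2}=\mathcal E(\xi)+\frac1\eta\Big[kC_\varepsilon(\bar\xi)+\sum_iQ_\varepsilon'(\xi_i-\bar\xi)\Big]+o(|\xi|^2), \tag{8}$$

where $\mathcal E(\xi)=\sum_{i,j}w(|\xi_i-\xi_j|^2)$. If $\xi$ has shape $z$ and $t=\frac1k\sum|\xi_i-\bar\xi|^2$, then

$$\mathcal E(\xi)=k^2t\,(E(z)+2\log t).$$

For fixed $z$ this has a nondegenerate minimum at $t=e^{-1-E(z)/2}$, with value $-2k^2e^{-1-E(z)/2}$.

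The bracket in (8) is nonnegative, and it vanishes for centered configurations on a null line of $Q'_\varepsilon$. So the minimum of (8) stays below a negative constant. Since $E$ is bounded on normalized configurations, an optimal $\xi$ must have $\bar\xi\to0$, with $t$ bounded away from $0$ and $\infty$. As $\rho=\rho_\varepsilon\sqrt t$, the formula for $\log\rho$ follows.

*Step 3: The shape.* In case (a), $Q_\varepsilon'$ tends to a form that vanishes only on the eigenline of $\kappa$. The bracket in (8) is $O(\eta)$ at an optimum, so every limit $\xi$ lies on that line. Comparison with centered configurations on the null line of $Q'_\varepsilon$ shows that the limit minimizes $\mathcal E$ among collinear configurations. Its shape therefore minimizes $E$ among them.

In case (b), the rotation fixes $a_\varepsilon$ and preserves $Q_\varepsilon$. Hence $a_\varepsilon=a$ and $Q_\varepsilon'=0$. Every limit $\xi$ then minimizes $\mathcal E$ without constraint. By Lemma 5 it is a regular $k$-gon, and

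$$\rho=\rho_\varepsilon\exp\big(-\tfrac12-\tfrac14E_k+o(1)\big). \tag{9}$$

*Step 4: Exactness.* In case (c), let $\xi_j^*=e^{-1/2-E_k/4}e^{2\pi\mathrm ij/k}$. Let $\Sigma$ be the real hyperplane $\operatorname{Im}\sum\xi_j\bar\xi_j^*=0$, which passes through $\xi^*$ and is orthogonal there to the orbit of rotations. By the quadratic growth in Lemma 5, the restriction of $\mathcal E(\xi)+|\bar\xi|^2$ to $\Sigma$ has a positive definite Hessian at $\xi^*$.

Fix a small ball $U$ about $\xi^*$, in which the $\xi_j$ are distinct. As functions of $\xi$, in the norm of $C^2(U)$:

- the Taylor remainder of $P_\varepsilon$ is $O(\rho_\varepsilon^3)$;
- $w(|x_i-x_j|^2)=O(\rho_\varepsilon^2|\log\rho_\varepsilon|)$;
- $N_{ij}-n_\varepsilon=O(\rho_\varepsilon)$.

By (5), the error in (8) tends to 0 in $C^2(U)$. For small $\varepsilon$ we also have $kC_\varepsilon/\eta\ge|\cdot|^2$. Hence, if $U$ was taken small enough, $L$ is strictly convex on $U\cap\Sigma$ for all small $\varepsilon$.

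By (b), any optimal $\xi$ can be relabeled and rotated into $U\cap\Sigma$, where it is the unique minimizer. The map $(\xi_j)\mapsto(e^{-2\pi\mathrm i/k}\xi_{j+1})$ preserves both $L$ and $U\cap\Sigma$, so it fixes this minimizer. Its fixed points in $U$ are regular $k$-gons centered at the origin. ∎

The region and the old data thus determine the position and size of the cluster, and in case (a) its direction. In each of the three cases the limiting shape solves a problem that depends only on $k$. The collinear minimizers in (a) are not determined here in closed form, and the threshold on $\sigma$ in (c) is not made explicit.

### 5.2 The 1-D Case

On an interval, with $S(f)=\int(f'')^2$, the singular part of $G$ is $|x-y|^3/(12\lambda)$, which is $C^2$. The proof of Lemma 6 then shows that $G$ and $K$ are both $C^2$ near $(a,a)$.

Under the hypotheses of Theorem 5.1 on $\varphi$, the function $\Psi_\varepsilon$ is therefore strictly concave on a fixed neighborhood of $(a,\dots,a)$ for small $\varepsilon$. Its maximizer is unique, and hence invariant under permutations. So for large $\sigma$ all $k$ samples are taken at exactly the same point. The clusters of Theorem 5.1 are caused by the logarithm in the thin-plate kernel.

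## 6 Examples

In both examples there are no old samples, and the optimal points depend only on $\lambda\sigma^2$. The results can therefore also be read with $\sigma=1$ and $\lambda\to\infty$.

### 6.1 A Circular Hole

**Theorem 6.1** *Let $\Omega$ contain the closed unit disc, and let the height be known exactly outside the open unit disc. Fix $k\ge3$. For all sufficiently large $\lambda\sigma^2$, every optimal choice of $k$ samples is a regular $k$-gon centered at the origin. Its radius is*

$$\exp\Big(-\frac{108\pi}7\,\frac{\lambda\sigma^2}k-\frac{3+E_k}4+o(1)\Big)\qquad\text{as }\lambda\sigma^2\to\infty .$$

**Proof.** The problem does not depend on $\Omega$, which may be taken to be a concentric disc. The kernel vanishes outside the hole. Inside, it is the Green function of the clamped plate, given by Boggio's formula [8]:

$$G(x,y)=\gamma\Big[|x-y|^2\log d+(1-|x|^2)(1-|y|^2)\Big],\qquad d=\frac{|x-y|^2}{|1-x\bar y|^2}.$$

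Equivalently, $G=\gamma(1-|x|^2)(1-|y|^2)\Theta(d)$, where $\Theta(d)=1+d\log d/(1-d)$ decreases from 1 to 0. With the hyperbolic area $d\mu=(1-|y|^2)^{-2}dy$,

$$\varphi(x)=\gamma^2(1-|x|^2)^2\int(1-|y|^2)^4\,\Theta(d)^2\,d\mu(y).$$

The two factors in the integral are decreasing functions of the hyperbolic distance of $y$ from $0$ and from $x$. The intersection of two hyperbolic discs of given radii is largest when they are concentric. Decomposing both factors into level sets shows that the integral is largest at $x=0$. So $\varphi(x)\le(1-|x|^2)^2\varphi(0)$, and Theorem 5.1(c) applies with $a=0$.

To compute the radius, put $s=|y|^2$ and $p(s)=\log s+1-s$. At $x=0$,

$$G=\gamma(s\log s+1-s),\qquad\nabla_xG=-2\gamma\,p(s)\,y,\qquad\Delta_xG=4\gamma\,p(s).$$

The integrals needed, over $0<s<1$, are

$$\int(s\log s+1-s)^2=\frac7{54},\qquad\int(s\log s+1-s)\,p=-\frac{11}{36},\qquad\int s\,p^2=\frac1{18}.$$

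Together with the symmetry of the disc they give, up to terms of order four,

$$K(x,y)=\pi\gamma^2\Big[\frac7{54}-\frac{11}{36}(|x|^2+|y|^2)+\frac19\,x\cdot y\Big],\qquad R(x,y)=\gamma\,(1-|x|^2-|y|^2).$$

Put $m=k\varepsilon\gamma$. Expanding $P_\varepsilon$ to second order on centered configurations yields

$$q_\varepsilon=\pi\gamma^2\Big[\frac{11}{18(1+m)}-\frac19-\frac{7m}{27(1+m)^2}\Big],\qquad n_\varepsilon=\frac{7\pi\gamma^2}{54(1+m)^2}.$$

Hence $q_\varepsilon/n_\varepsilon=\frac{27}7+m-\frac67m^2$. By (7), $\log\rho_\varepsilon=-\frac{27}{28m}-\frac14+O(m)$. Substituting this in (9), with $m=k/(16\pi\lambda\sigma^2)$, gives the stated radius. ∎

For instance, $E_3=2\log3$. Three samples therefore form an equilateral triangle of circumradius asymptotic to $3^{-1/2}e^{-3/4}e^{-36\pi\lambda\sigma^2/7}$. A numerical optimizer working at ordinary precision could easily report such a triangle as one point measured three times.

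### 6.2 A Square with Known Boundary

Let $\Omega=(0,1)^2$ and $Z=\partial\Omega$. The functions $\sin(m\pi u)\sin(n\pi v)$ diagonalize $S$, with eigenvalues $\pi^4(m^2+n^2)^2$. Therefore

$$\varphi(u,v)=\frac1{6\lambda^2}\int_0^\infty t^3p_t(u)p_t(v)\,dt,\qquad p_t(u)=2\sum_{n\ge1}e^{-\pi^2n^2t}\sin^2(n\pi u).$$

With $q=e^{-\pi^2t}$, we have $2p_t(u)=\vartheta(0)-\vartheta(u)$, where by Jacobi's triple product [11]

$$\vartheta(u)=\sum_{n\in\mathbb Z}q^{n^2}\cos2\pi nu=\prod_{n\ge1}(1-q^{2n})(1+2q^{2n-1}\cos2\pi u+q^{4n-2}).$$

As a function of $\cos2\pi u\in[-1,1]$, this product has a positive derivative. So each $p_t$ has a unique nondegenerate maximum at $u=\frac12$, and $\varphi$ has a unique nondegenerate maximum at the center of the square.

Theorem 5.1(b) now applies to the rotation of order four. For every $k\ge3$, the optimal samples form an exponentially small cluster at the center, whose shape tends to a regular $k$-gon. In particular, five samples approach a regular pentagon, although a square with its center point would share the symmetry of the region.
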